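# Convergence of Log-Det Iterative Reweighted Least Squares with Geometric Smoothing Is Undecidable

Claude

*Autonomous unpublished manuscript*

***Abstract*—IRLS-0 is the log-det member of the reweighted least squares algorithms that Mohan and Fazel proposed for matrix rank minimization. They stated that the difference between its successive iterates tends to zero, and they ran it with a geometrically decreasing smoothing parameter. We show that for such schedules, in exact arithmetic, this statement is false and no decidable criterion can replace it. For every decay ratio we give a $3\times3$ problem with a unique rank-one solution on which the differences grow exponentially, whatever the initial smoothing. For every fixed geometric schedule, we show that IRLS-0 on a suitable matrix completion problem follows any prescribed continuous map of a cube into its interior, forever, with arbitrarily small error per step. We then prove that for this schedule it is undecidable whether IRLS-0 converges, even for completion problems with one fixed sampling pattern. It is also undecidable whether IRLS-0 recovers the unique rank-two solution of an affine problem of one fixed size. Geometric decay is the exact borderline for persistent bounded motion: a nonincreasing schedule admits bounded iterates with steps bounded away from zero if and only if it decays at least geometrically.**

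## I. Introduction and motivation

The Affine Rank Minimization Problem (ARMP) is

$$\text{minimize }\operatorname{rank}(X)\quad\text{subject to }\mathcal A(X)=b,$$

where $\mathcal A$ is linear. In *matrix completion*, the constraints prescribe some entries of $X$. Mohan and Fazel [11], [12] approached ARMP by the algorithms IRLS-$p$, $0\le p\le1$, which extend a method for sparse vectors [3]. Their experiments favour $p=0$. This algorithm, shown in Table I, decreases the surrogate $\log\det(X^TX+\gamma_kI)$ when $\gamma_k$ is nonincreasing. The schedule used in [11] is $\gamma_k=\gamma_0\eta^{-k}$, with $\eta$ such as $1.03$ or $1.1$.

> Start from $X^0=0$. For $k=0,1,2,\dots$:
> 1) $W^k=\big((X^k)^TX^k+\gamma_kI\big)^{-1}$.
> 2) $X^{k+1}=\arg\min\{\operatorname{Tr}(XW^kX^T):\mathcal A(X)=b\}$.
>
> TABLE I. THE IRLS-0 ALGORITHM

For $p=1$, recovery under null space conditions is treated in [4], [12]. Kümmerle, Masak and Stöger [8] proved global linear rates, and showed that one-sided weights need not have a dimension-free local rate. Aravkin, Burke and He [1] showed that the smoothing rule of [3] can fail. Nonconvex variants with two-sided weights have local superlinear rates under recovery assumptions [9], [10].

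Less is known about the global behavior of IRLS-0. Theorem II.9 of [11] asserts, with no stated restriction on the schedule, that $\sum_k\|X^{k+1}-X^k\|_F^2<\infty$. Krämer [7], whose work is closest to ours, proved that the differences tend to zero if the iterates and the surrogate values stay bounded. He showed that fast decay of $\gamma_k$ can give a nonstationary limit. He also found a very slowly diverging sequence, in an affine set containing no rank-deficient matrix. A related divergence example appears in [14].

We show that the obstruction to a general convergence theory is much stronger. Call a schedule *geometric* if

$$0<\gamma_k\le\bar\gamma\,\eta^{-k}\quad\text{for all }k,\tag{1}$$

for some $\bar\gamma>0$ and $\eta>1$. Our results are as follows.

- If $\gamma_{k+1}\le\gamma_k/\eta$, the differences can grow exponentially although there is a unique rank-one solution (Theorem II.3). One instance serves for all $\gamma_0$.
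- For each geometric schedule, IRLS-0 can follow any continuous map of a cube into its interior with arbitrarily small error per step (Theorem II.6).
- For each geometric schedule, convergence and recovery are undecidable in a fixed dimension (Theorem III.2). In contrast, whether nuclear norm minimization has a given matrix as its unique solution is decidable, by Tarski's theorem.

Near a rank-deficient matrix, the surrogate has no lower bound uniform in $\gamma_k$. A block of singular values that shrinks at a constant rate therefore lowers it by a fixed amount in every iteration. We use this decrease to drive the other variables.

All statements concern the exact iteration of Table I, on instances built for the purpose. In Theorems II.6 and III.2 the data are large compared with $\sqrt{\bar\gamma}$.

Several tools are borrowed. Representing polynomials by paths in a triangular matrix goes back to Valiant [15]. Undecidability in dynamics and error-correcting simulation are established ideas [6], [13], and the recent preprint [16] treats polynomial maps. Cycles in first-order optimization methods are studied in [5]. Our contribution is to realize such dynamics inside IRLS-0, which has no step size to choose.

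Section II contains the divergence example and the simulation theorem. Section III proves undecidability, and Section IV lists open questions.

## II. Dynamics of IRLS-0 for ARMP

### Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $e_v$ for a coordinate *row* vector. The condition number of $\Xi\succ0$ is $\operatorname{cond}\Xi$. Constants $C$ may change from line to line.

A *pencil* is an injective affine map $z\mapsto X(z)\in\mathbb R^{n\times n}$. When $X(z)$ is invertible, put

$$M(z')=X(z')X(z)^{-1},\qquad z^+=\arg\min_{z'}\|M(z')\|_F .$$

We call $z\to z^+$ the *ideal step*. It is the step of IRLS-0 with $\gamma=0$. Since $M(z)=I$, we have $\|M(z^+)\|_F^2\le n$. We call $z\to z'$ an *$\varepsilon$-step* if $\|M(z')-M(z^+)\|_F\le\varepsilon$.

If $X^k$ is invertible and $X=MX^k$, the objective in Table I equals $\operatorname{Tr}(M\Xi^kM^T)$, where

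$$\Xi^k=\big(I+\gamma_k(X^k(X^k)^T)^{-1}\big)^{-1},\qquad \big(1-\gamma_k\|(X^k)^{-1}\|^2\big)I\preceq\Xi^k\preceq I.\tag{2}$$

### A. Two basic estimates

We first record what the descent argument of [3], [11] gives when $\gamma_k$ may tend to zero.

**Lemma II.1.** *Let $\gamma_k>0$ be nonincreasing, let $X$ have $n$ columns, and put $G_k=(W^k)^{-1}$. Then*

$$\sum_{k=1}^{K}\|(X^{k+1}-X^k)(W^k)^{1/2}\|_F^2\le\log\det G_1+n\log(1/\gamma_{K+1}).$$

*Proof:* By Pythagoras' theorem, the $k$th term equals the decrease of $\operatorname{Tr}(XW^kX^T)$ from $X^k$ to $X^{k+1}$. It is therefore at most $\operatorname{Tr}W^k(G_k-G_{k+1})$. By concavity, this is at most $\log\det G_k-\log\det G_{k+1}$. Sum over $k$ and use $G_{K+1}\succeq\gamma_{K+1}I$. ∎

If $\inf\gamma_k>0$, the decrease of $\det G_k$ also bounds the iterates, and the steps are square summable. Otherwise a bound on $\det G_k$ does not bound $\|G_k\|$. This is where Lemma II.8 of [11] breaks down.

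**Lemma II.2.** *Let $0\le\omega\le1/2$. Suppose that $q(z')\ge(1-\omega)\|M(z')\|_F^2$ for all $z'$, and that $q(z^+)\le\|M(z^+)\|_F^2+\omega$. Then the move from $z$ to a minimizer of $q$ is a $2\sqrt{n\omega}$-step.*

*Proof:* Let $M'$ correspond to the minimizer and let $M^+=M(z^+)$. Then $(1-\omega)\|M'\|_F^2\le\|M^+\|_F^2+\omega$. Hence

$$\|M'-M^+\|_F^2=\|M'\|_F^2-\|M^+\|_F^2\le\frac{\omega(n+1)}{1-\omega}\le4n\omega.\qquad∎$$

### B. Exponential divergence

Consider the affine set of matrices $X(w)=I_3+w_1N_1+w_2N_2$, where

$$N_1=(2,1,0)^T(0,\epsilon,1),\qquad N_2=(1,0,0)^T(\epsilon,-2\epsilon,1).$$

**Theorem II.3.** *For every $\eta>1$ and all sufficiently small $\epsilon>0$, this ARMP has a unique solution, of rank one, and the following holds. For every positive schedule with $\gamma_{k+1}\le\gamma_k/\eta$, both $\|X^k\|$ and $\|X^{k+1}-X^k\|$ eventually exceed $c(1+\epsilon^2/2)^k$, for some $c>0$.*

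*Proof:* We have $N_iN_j=\epsilon\delta_{ij}N_i$. Thus $P_1=N_1/\epsilon$, $P_2=N_2/\epsilon$ and $P_0=I-P_1-P_2$ are complementary projections of rank one, and

$$X(w)=P_0+s_1P_1+s_2P_2,\qquad s_i=1+\epsilon w_i .$$

So $P_0$ is the unique solution. Moreover, right multiplication by an invertible feasible matrix maps the feasible set onto itself.

For $\Xi\succ0$, let $d(\Xi)$ minimize $\operatorname{Tr}(X(d)\Xi X(d)^T)$. For $\Xi=I$, the normal equations are

$$\left[\begin{pmatrix}5&2\\2&1\end{pmatrix}+O(\epsilon^2)\right]d=-\epsilon\begin{pmatrix}1\\1\end{pmatrix},$$

so $d(I)=\epsilon(1,-3)+O(\epsilon^3)$. For general $\Xi$, scale its least eigenvalue to $1$, and put $M=X(d(I))$ and $D=X(d(\Xi))-M$. The two optimality conditions give

$$\|D\|_F^2\le\operatorname{Tr}(D\Xi D^T)=-\operatorname{Tr}(M(\Xi-I)D^T)\le\sqrt3\,(\operatorname{cond}\Xi-1)\|D\|_F.$$

Therefore, with an absolute constant,

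$$\|d(\Xi)-\epsilon(1,-3)\|\le C(\epsilon^3+\operatorname{cond}\Xi-1).\tag{3}$$

The next iterate has two descriptions:

$$X^{k+1}=X(d(W^k)),\qquad X^{k+1}=X(d(\Xi^k))X^k,$$

the second when $X^k$ is invertible. Put $D_k=\|X^k-I\|$. If $D_k\le1/2$, the singular values of $X^k$ lie in $[1-D_k,1+D_k]$. It follows that $\operatorname{cond}W^k-1\le4D_k/\gamma_k$ and $\operatorname{cond}\Xi^k-1\le8\gamma_kD_k$. By (3), there is an absolute $C_0$ such that $D_1\le C_0\epsilon$ and, while $D_k\le1/2$,

$$D_{k+1}\le C_0\epsilon+C_0D_k/\gamma_k,\qquad D_{k+1}\le C_0\epsilon+(1+C_0\gamma_k)D_k .$$

Let $k_0\ge1$ be the first index with $\gamma_{k_0}\le2C_0$. The first inequality gives $D_k\le2C_0\epsilon$ for $1\le k\le k_0$. The second then gives

$$D_{k_0+j}\le C_0\epsilon\,(j+2)\exp\big(2C_0^2\eta/(\eta-1)\big),$$

as long as the right side is at most $1/2$. Take $j=O_\eta(\log(1/\epsilon))$ with $2C_0\eta^{-j}\le\epsilon^4$. If $\epsilon$ is small in terms of $\eta$, then at time $k_1=k_0+j$ we have $\gamma_{k_1}\le\epsilon^4$ and $s_1,s_2\ge1/2$.

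We may also assume $(1-4\epsilon^2)^2\ge1/\eta$. Suppose that at time $k\ge k_1$ both $s_i$ are at least $\frac12(1-4\epsilon^2)^{k-k_1}$. Since $\|P_i\|=O(1/\epsilon)$,

$$\operatorname{cond}\Xi^k-1\le\gamma_k\|(X^k)^{-1}\|^2=O(\epsilon^2).$$

By (3), the step multiplies $s_1$ by $1+\epsilon^2+O(\epsilon^3)$ and $s_2$ by $1-3\epsilon^2+O(\epsilon^3)$. The supposition thus persists, and $s_1$ grows by a factor of at least $1+\epsilon^2/2$ in every step. Finally, $(2,1,0)^T$ is an eigenvector of every feasible matrix, with eigenvalue $s_1$. This gives both claims. ∎

The example covers the choice recommended in [11], where $\gamma_0$ is $10^{-2}$ times the squared norm of the solution.

### C. From ideal steps to IRLS-0

The next lemma accounts for the smoothing and for the prescribed start $X^0=0$. It also converts general constraints into matrix completion constraints.

**Lemma II.4.** *Let $X(z)$ be a pencil with $X(z^0)$ invertible, and let $R\ge1$. Consider*

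*(a) the ARMP with feasible set $\{R\,X(z)X(z^0)^{-1}\}$, or*

*(b) the completion problem constructed below, whose size and sampling pattern depend only on $n$ and $\dim z$.*

*In either case, the feasible iterates of IRLS-0 are the images under an injective affine map of a sequence $z^k$, beginning with $z^1$ in (a) and with $z^0$ in (b). The move $z^k\to z^{k+1}$, $k\ge0$, is an $\varepsilon_k$-step whenever $X(z^k)$ is invertible and*

$$\varepsilon_k:=\frac CR\Big[\sqrt{\bar\gamma\eta^{-k}}\,\big(1+\|X(z^k)^{-1}\|\big)\big(1+\|z^k\|\big)+\|z^k\|+\|(z^k)^+\|\Big]\le1.\tag{4}$$

*Here the schedule satisfies (1), and $C$ depends only on the pencil and a bound for $\|z^0\|$. In (b), the coordinates of $R(z^k-z^0)$ occur as missing entries. Rational data give rational instances.*

*Proof:* (a) Since $W^0$ is a multiple of $I$, we have $z^1=(z^0)^+$. For later steps, apply (2) and Lemma II.2, using $\|(X^k)^{-1}\|\le\|X(z^0)\|\,\|X(z^k)^{-1}\|/R$.

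(b) Append a nonempty identity block so that $n$ is a power of two. This changes neither ideal steps nor $\varepsilon$-steps. Write $X(z)=X_*+\sum_jz_jN_j$, where now $X_*\ne0$.

Let $O_g$ range over the $n^2$ Kronecker products of $\log_2n$ factors from

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

These real Pauli matrices are orthogonal. They can be indexed by a vector space over $\mathbb F_2$ so that $O_0=I$, $\langle O_g,O_h\rangle=n\delta_{gh}$, and $O_hO_g=\chi(h,g)O_{h+g}$ with $\chi(h,g)=\pm1$.

Form the square matrix $\mathbf X$ with the following rows, where $\operatorname{vec}$ lists a matrix as a row:

$$\text{row }g:\ \big(\operatorname{vec}(O_gX_*),\ e_g\otimes z_g\big),\qquad \text{row }(g,j):\ R\big(-\operatorname{vec}(O_gN_j),\ e_g\otimes e_j\big).$$

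The vectors $z_g$ are independent unknowns. Define an invertible map $T$ on rows by

$$(\operatorname{vec}Y,\ \zeta)\,T=\Big(\operatorname{vec}Y,\ \zeta-\sum_g\frac{\langle Y,O_gX_*\rangle}{\|X_*\|_F^2}\,e_g\otimes z^0\Big).$$

This map only adds combinations of fully known columns to other columns. Hence $R\,\mathbf XT$ is a completion problem, with missing entries $R(z_g-z^0)$. The first iterate fills them with zeros, so that $z_g=z^0$ for all $g$.

We claim that the $z_g$ remain equal. Consider the orthogonal map on rows given by

$$\operatorname{vec}Y\mapsto\operatorname{vec}(O_hY),\qquad e_g\otimes v\mapsto\chi(h,g)\,e_{h+g}\otimes v.$$

It commutes with $T$. When the $z_g$ are equal, it permutes the rows of $\mathbf X$ up to sign, so it preserves $W^k$. The least squares problem separates by rows. By this symmetry, all rows $g$ have the same strictly convex objective, which proves the claim.

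Let $z$ be the common value. For each $(g,j)$, add column $(g,j)$ times $\operatorname{vec}(O_gN_j)$ to the first block of columns. This turns $\mathbf X$ into

$$\begin{pmatrix}\mathbb X&I\otimes z\\0&RI\end{pmatrix},\qquad\text{where row }g\text{ of }\mathbb X\text{ is }\operatorname{vec}(O_gX(z)).$$

In particular,

$$\|(R\,\mathbf XT)^{-1}\|\le\frac CR\big(1+\|X(z)^{-1}\|\big)(1+\|z\|).$$

Let $r(z')$ be row $0$ with unknown $z'$, and expand $M(z')=\sum_gm_gO_g$. Then $\|m\|^2=\|M(z')\|_F^2/n$, and

$$n\|r(z')\mathbf X^{-1}\|^2=\|M(z')\|_F^2+\frac n{R^2}\|e_0\otimes z'-m\otimes z\|^2.$$

At $z'=z^+$, the last term is at most $n(\|z^+\|+\|z\|)^2/R^2$. The objective of row $0$ is the quadratic form $\Xi$ of (2) evaluated at $r(z')\mathbf X^{-1}$. Thus Lemma II.2 applies to $n$ times this objective, with $\omega=\varepsilon_k^2/(4n)$, if $C$ is large enough. ∎

### D. Simulation of arbitrary maps

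We now construct pencils with prescribed ideal steps. Part (ii) of the lemma is needed only in Section III, where errors must not accumulate.

**Lemma II.5.** *Let $f:\mathbb R^d\to\mathbb R^d$ be a polynomial map with rational coefficients. Let $\nu\in(0,1)$ be rational, let $\bar y^1,\dots,\bar y^d\in\mathbb Q^d$, and let $\delta>0$. There is a rational pencil $X(y,s)$, with $y,s\in\mathbb R^d$, whose ideal step for $s>0$ is*

$$y_i^+=y_i+m_i(y)f_i(y),\qquad s_i^+=(1-\nu_i(y))s_i,$$

*and which has the following properties.*

*(i) The $C^1$ norms of $m_i-1$ and $\nu_i-\nu$ on $[-2,2]^d$ are at most $\delta$.*

*(ii) $m_i(\bar y^i)=1$, and $m_i(y)$ depends only on $y_1^2,\dots,y_d^2$ and $f_i(y)^2$.*

*(iii) An $\varepsilon$-step satisfies $|y_i'-y_i^+|\le\varepsilon$ and $|s_i'-s_i^+|\le\varepsilon s_i$.*

*(iv) $\|X(y,s)^{-1}\|\le C/\min_is_i$ on $[-2,2]^d\times(0,1]^d$.*

*Proof:* Put $P_i=y_i+f_i/\nu$. List the nonconstant monomials of the $P_i$, together with $y_1,\dots,y_d$. For each listed monomial, attach to a root $o$ a separate path whose edges are labelled by the factors of that monomial.

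Let $A(y)=I-S(y)$, where the entry of $S$ at (child, parent) is the edge label and all other entries vanish. Then $(A^{-1})_{vw}$ is the product of the labels from $w$ down to $v$ if $w$ is $v$ or an ancestor of $v$, and is zero otherwise.

Let the row vector $\pi_i$ carry each coefficient of $P_i$ at the end of the corresponding path, with the constant term at $o$. The entry of $\pi_iA^{-1}$ at $o$ is $P_i(y)$. Every other entry is a multiple of a monomial. Let $H_i(y)$ be the sum of the squares of those other entries.

Take integers $K$ and $N\ge5$, and rationals $c_{i1},\dots,c_{i4}$, all to be chosen. Let $B_i(y)$ have the $N$ rows

$$K(y_ie_o-\pi_i),\quad c_{i1}e_o,\ \dots,\ c_{i4}e_o,\quad0,\ \dots,\ 0 .$$

Stack the $B_i$ into $B$, and define

$$X(y,s)=\begin{pmatrix}A(y)&0\\B(y)&D(s)\end{pmatrix},\qquad D(s)=\operatorname{diag}(s_1I_N,\dots,s_dI_N).$$

Property (iv) is immediate. With primes denoting values at $(y',s')$,

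$$X'X^{-1}=\begin{pmatrix}A'A^{-1}&0\\(B'-D'D^{-1}B)A^{-1}&D'D^{-1}\end{pmatrix}.$$

Write $\Delta=y'-y$ and $s_i'=(1-w_i)s_i$. The numbers $-\Delta_i$ and $1-w_i$ are entries of this matrix, which proves (iii).

We have $A'A^{-1}=I-S(\Delta)A^{-1}$. The second term has zero diagonal, and each of its nonzero rows is one $\Delta_i$ times a row of $A^{-1}$. Its squared norm is therefore $\sum_iJ_i(y)\Delta_i^2$, where each $J_i$ is a sum of squares of monomials. Put $C_i=\sum_jc_{ij}^2$. Up to an additive constant, $\|X'X^{-1}\|_F^2$ equals

$$\sum_i\Big[J_i\Delta_i^2+K^2\Big(\Delta_i-\frac{w_if_i}\nu\Big)^2+(K^2H_i+C_i)w_i^2+N(1-w_i)^2\Big].$$

This separates over $i$. Set

$$\rho_i=\frac{K^2}{K^2+J_i},\qquad E_i=K^2H_i+\frac{\rho_iJ_if_i^2}{\nu^2}.$$

The minimizer is

$$w_i=\nu_i:=\frac N{N+C_i+E_i},\qquad\Delta_i=m_if_i,\qquad m_i:=\frac{\rho_i\nu_i}\nu .$$

This gives the dependence claimed in (ii). Now choose

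$$C_i=N\big(\rho_i(\bar y^i)/\nu-1\big)-E_i(\bar y^i),$$

so that

$$\nu_i(y)=\frac{\nu}{\rho_i(\bar y^i)+\nu\big(E_i(y)-E_i(\bar y^i)\big)/N}.$$

Then $m_i(\bar y^i)=1$. Taking first $K$ and then $N$ large gives (i) and makes each $C_i$ positive. By Lagrange's theorem, the positive rational $C_i$ is a sum of four rational squares. ∎

**Theorem II.6.** *Fix $\bar\gamma>0$ and $\eta>1$. Let $F:[-1,1]^d\to(-1,1)^d$ be continuous, let $y^0\in[-1,1]^d$, and let $\delta>0$. There are a matrix completion problem and a number $R$ with the following property. For every schedule satisfying (1), the iterates of IRLS-0 are bounded, and $d$ fixed entries of $X^{k+1}$ equal $R(y^k-y^0)$, where*

$$y^k\in[-1,1]^d,\qquad\|y^{k+1}-F(y^k)\|_\infty\le\delta\quad\text{for all }k\ge0 .$$

*Proof:* We may assume that $\delta$ is smaller than the distance from the image of $F$ to the boundary of the cube. Choose a rational polynomial map $f$ with $\|y+f(y)-F(y)\|_\infty\le\delta/3$ on the cube. Choose a rational $\nu>0$ with $1-2\nu\ge\eta^{-1/2}$. Lemma II.5 gives a pencil with $|(m_i-1)f_i|\le\delta/3$ and $|\nu_i-\nu|\le\nu/2$ there.

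Apply Lemma II.4(b) with $z^0=(y^0,\mathbf 1)$. Suppose that $y^k$ lies in the cube and $(1-2\nu)^k\le s_i^k\le1$. Then (4) and Lemma II.5(iv) give $\varepsilon_k\le C/R$, with $C$ independent of $k$. Choose $R$ so that $C/R\le\min(\delta/3,\nu/2)$. Lemma II.5(iii) now gives the asserted estimate and the same bounds at time $k+1$. ∎

**Corollary II.7.** *Let $\gamma_k>0$ be nonincreasing. There is an ARMP on which IRLS-0 has bounded iterates and $\liminf_k\|X^{k+1}-X^k\|_F>0$ if and only if the schedule is geometric. In that case a matrix completion problem will do.*

*Proof:* Bounded iterates give $W^k\succeq cI$ for some $c>0$. If the steps are eventually bounded below, Lemma II.1 yields $\log(1/\gamma_k)\ge c'k-C$ with $c'>0$, which is (1).

Conversely, apply Theorem II.6 with $d=1$, $y^0=1/2$, $\delta=1/4$ and $F(y)=\max(-\frac12,\min(\frac12,-2y))$. Then $y^k$ alternates between $[\frac14,\frac34]$ and $[-\frac34,-\frac14]$. ∎

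## III. Undecidability of convergence and recovery

Theorem II.6 allows a fixed error in every step, which is too much for a computation with unbounded memory. We will store a counter $c$ as $\beta^c$, with $\beta<1$. Lemma II.5(ii) lets us make the errors shrink with the stored values, so that they are summable between successive corrections.

### A. A counter machine

A FRACTRAN program is a finite list of positive fractions. It repeatedly multiplies a positive integer by the first fraction that gives an integer, and it stops if there is none. We use one consequence of Conway's universality theorem [2]: *there is a program for which it is undecidable whether it stops on a given input $a$.*

Fix such a program, and let $q$ be a common denominator of its fractions. The residue $i$ of the current integer modulo $q$ either is *terminal* or determines the fraction $\phi_i$ to be used.

We run the program on a machine with two counters $c_1,c_2$. It has two halting states, and working states $(l,i,j)\in\{1,2\}\times\mathbb Z_q\times\mathbb Z_{q^2}$. It starts in state $(1,a\bmod q,0)$ with $c_1=qa$ and $c_2=0$. From $(l,i,j)$ it moves as follows.

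1. If $i$ is terminal, it enters the first halting state.
2. Otherwise, if $c_l>0$, it subtracts $q$ from $c_l$, adds $q\phi_i$ to $c_{3-l}$, and increments $j$.
3. Otherwise, it goes to $(3-l,\lfloor\phi_ij\rfloor\bmod q,0)$, where $0\le j<q^2$. We say that this move *refreshes* counter $l$.

After halting, the machine alternates between the two halting states.

A *round* ends with a move of type 1 or 3. If a round begins with $c_l=qa'$ and $i\equiv a'$ is not terminal, it ends with $c_{3-l}=q\phi_ia'$ and $j\equiv a'\pmod{q^2}$. Then $\phi_ij$ is an integer congruent to $\phi_ia'$ modulo $q$. So each round performs one step of the program, and the machine halts exactly when the program stops.

We will use two further facts. The moves of one round start from distinct values of each counter. Before halting, each counter is refreshed every second round.

**Lemma III.1.** *Let $\theta\in(1/2,1)$ be rational. There are a pencil as in Lemma II.5, and rational $y^0(a)$ and $\varepsilon(a)>0$ computable from $a$, with the following property. Consider a finite or infinite sequence starting at $(y^0(a),\mathbf 1)$. Assume that its move at time $k$ is an $\varepsilon(a)\theta^k$-step if the machine is in a working state at time $k$, and an $\varepsilon(a)$-step otherwise. Then:*

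*(i) $y^k\in[-2,2]^d$ and $\theta^k\le s_i^k\le1$;*

*(ii) $|y_1^k+1|\le1/10$ in working states, and $|y_1^k-1|\le1/10$ in halting states;*

*(iii) $\|y^{k+1}-y^k\|_\infty\ge1$ after halting.*

*Proof:* Let $L$ bound the change of a counter in one move. Choose a rational $\beta\in(0,1)$ with $\beta^{2L}\ge\theta$, and put

$$\delta=(1-\beta)^2/900,\qquad\nu=(1-\theta)/2,\qquad\varepsilon(a)=\min\big(\nu/2,\ \delta\beta^{2qa}/4\big).$$

Give the states distinct codes $\sigma\in\{\pm1\}^{d-2}$, with $\sigma_1=1$ exactly for the halting states. Write $y=(u,x_1,x_2)$. A configuration is represented by $(\sigma,\beta^{c_1},\beta^{c_2})$, and $y^0(a)$ represents the initial one.

*The target map.* For each working code, take the four boxes

$$\{\|u-\sigma\|_\infty\le\tfrac12\}\times I_1\times I_2,\qquad I_l\in\big\{[0,\beta^{2/3}],\ [\beta^{1/3},\beta^{-1/3}]\big\}.$$

The two intervals stand for $c_l>0$ and $c_l=0$. For each halting code, take the box $\{\|u-\sigma\|_\infty\le\frac12\}\times[-2,2]^2$. All these boxes are disjoint, and each determines a move.

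On a box, let $\hat G$ be the code of the next state. Let $\hat\Lambda_l=\beta^{j}$ if the move adds $j$ to $c_l$, with two exceptions: $\hat\Lambda_l=1/x_l$ if it refreshes counter $l$, and $\hat\Lambda_l=1/2$ in halting states. Put

$$r(y)=\|u-\sigma\|_\infty+|x_1|+|x_2|\le9/2,$$

and let $\mathcal D$ be the set of points $(\sigma,0,0)$ with $\sigma$ a code.

*The pencil.* Approximate $\hat G$ and $\hat\Lambda_l$ in $C^1$ on the boxes by rational polynomials $G$ and $\Lambda_l$. A small interpolation correction makes their values exact on $\mathcal D$. Each box either contains its point $(\sigma,0,0)$ or has $r\ge1/2$. We can therefore arrange that both approximation errors are at most $\delta r(y)$.

Apply Lemma II.5 to

$$f=\big(G-u,\ x_1(\Lambda_1-1),\ x_2(\Lambda_2-1)\big).$$

On $\mathcal D$, the squares of the coordinates are constant. For a counter coordinate, $f_i=0$ on $\mathcal D$, so any choice $\bar y^i\in\mathcal D$ gives $m_i=1$ on $\mathcal D$. For a coordinate of $u$, we have $f_i\in\{0,\pm2\}$ on $\mathcal D$. Choose $\bar y^i\in\mathcal D$, with $f_i(\bar y^i)\ne0$ if possible. Then $(m_i-1)f_i=0$ on $\mathcal D$.

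If the accuracy in Lemma II.5(i) is high enough, we conclude that $|\nu_i-\nu|\le\nu/2$ and that on every box

$$\|u^+-\hat G\|_\infty\le2\delta r,\qquad|x_l^+-\hat\Lambda_lx_l|\le2\delta r|x_l|.\tag{5}$$

The bounds on $s^k$ follow as long as $y^k$ stays in the boxes.

*The errors.* Let $\sigma^k$ and $c_l^k$ describe the machine at time $k$, and put $r_k=r(y^k)$. We prove by induction, up to and including the time of halting, that

$$\|u^k-\sigma^k\|_\infty\le\tfrac1{10},\qquad x_l^k=\beta^{c_l^k}\exp(\zeta_l^k),\qquad|\zeta_l^k|\le\tfrac13\log(1/\beta).\tag{6}$$

These bounds place $y^k$ in the correct box. Since $c_l^k\le qa+Lk$, they also give $\varepsilon(a)\theta^k\le\delta\min_l(x_l^k)^2$. So the actual move from a working state satisfies (5) with $3\delta$ in place of $2\delta$. In particular,

$$\|u^{k+1}-\sigma^{k+1}\|_\infty\le3\delta r_k\le1/10 .$$

A move that does not refresh counter $l$ has $\hat\Lambda_l\ge1/2$, so it changes $\zeta_l$ by at most $12\delta r_k$. A move that refreshes it gives $|\zeta_l^{k+1}|\le12\delta r_k$, whatever $\zeta_l^k$ was. Hence

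$$|\zeta_l^{k+1}|\le12\delta\sum_{j\in I}r_j,$$

where $I$ runs from the latest refresh of counter $l$, or from $0$ if there was none, to $k$.

The interval $I$ meets at most three rounds. In each round, the sum of $\beta^{c_1}+\beta^{c_2}$ is at most $2/(1-\beta)$. Also $x_l^j\le2\beta^{c_l^j}$. Therefore

$$\sum_{j\in I}r_j\le\frac12+3\delta\sum_{j\in I}r_j+\frac{12}{1-\beta},$$

which gives $\sum_Ir_j\le25/(1-\beta)$. Thus $|\zeta_l^{k+1}|\le(1-\beta)/3\le\frac13\log(1/\beta)$, and (6) follows.

In a halting box, (5) and $\varepsilon(a)\le\delta$ give $\|u^{k+1}-\hat G\|_\infty\le10\delta$ and $|x_l^{k+1}|\le1+19\delta\le2$. The sequence then alternates between the two halting boxes, which proves the remaining claims. ∎

### B. The main theorem

It remains to surround the machine with variables that converge to a unique low-rank solution unless the machine halts.

**Theorem III.2.** *Fix $\bar\gamma>0$ and $\eta>1$. From a positive integer $a$ one can compute two problems with rational data:*

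*(a) an ARMP with a unique solution, of rank two, whose matrix size depends only on $\eta$;*

*(b) a matrix completion problem whose size and sampling pattern depend only on $\eta$.*

*On both problems, and for every schedule satisfying (1), IRLS-0 has bounded iterates. If the program does not stop on $a$, the iterates converge, in case (a) to the solution. If it stops, then $\liminf_k\|X^{k+1}-X^k\|_F>0$.*

*Consequently, for any fixed geometric schedule, it is undecidable whether IRLS-0 converges, and whether its successive differences tend to zero, on problems of either kind. For problems of kind (a), it is undecidable whether IRLS-0 converges to the solution.*

*Proof:* Choose a rational $\kappa\in(0,1/10]$ with $(1-2\kappa)^3\ge\eta^{-1/2}$. Let $X(y,s)$, of size $n$, be the pencil of Lemma III.1 for $\theta=1-\kappa/10$. Let $v$ be a child of the root whose edge has label $y_1$, so that

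$$e_oX^{-1}=e_o,\qquad e_vX^{-1}=e_v+y_1e_o .$$

For a large integer $K$ with $\kappa K^2\in\mathbb N$, define

$$\mathcal X(z)=\left(\begin{array}{c|cccc}tX(y,s)&0&0&0&0\\\hline t(e_o+\frac12e_v)&1&0&0&0\\0&-t&1&0&0\\tKe_o&K&-K&s_0&0\\0&0&0&0&s_0I_{\kappa K^2-1}\end{array}\right)=\begin{pmatrix}tX&0\\t\Gamma&Y\end{pmatrix}.$$

This is a pencil in the independent variables $z=(t,ty,ts,s_0)$.

The upper left block is an injective linear function of $(t,ty,ts)$. The rank of $Y$ is $2$ if $s_0=0$, and is larger otherwise. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Hence $\mathcal X(0)$ has rank two, and every other $\mathcal X(z)$ has larger rank.

*The ideal step.* Let $t,s,s_0>0$, and write $t'=\lambda t$ and $s_0'=(1-w)s_0$. For $\lambda\ne0$,

$$\mathcal X'\mathcal X^{-1}=\begin{pmatrix}\lambda X'X^{-1}&0\\(\lambda I-Y'Y^{-1})\Gamma X^{-1}&Y'Y^{-1}\end{pmatrix}.\tag{7}$$

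Only the upper left block involves $y'$ and $s'$. Its squared norm is minimized by the ideal step of $X$, with value $\lambda^2Q$ for some $Q\in[0,n]$. This formula for the minimum also holds at $\lambda=0$. Put

$$\rho=(1+\tfrac12y_1)e_o+\tfrac12e_v,\qquad h=(1-t)(1+\tfrac12y_1)-1 .$$

The first three rows of the lower left block are

$$(\lambda-1)\rho,\qquad t(\lambda-1)\rho,\qquad K(\lambda-1+w)e_o-Kw(1-t)\rho,$$

and its other rows vanish. Adding $\|Y'Y^{-1}\|_F^2$, we find that $(\lambda,w)$ minimizes

$$\begin{aligned}&\lambda^2Q+2+(\lambda-1)^2\big(t^2+(1+t^2)\|\rho\|^2\big)\\&\qquad+K^2\Big[(\lambda-1-wh)^2+\big(1+\tfrac54(1-t)^2\big)w^2+\kappa(1-w)^2\Big].\end{aligned}$$

For $0<t\le1/2$ and $|y_1|\le2$, the bracket is uniformly strongly convex. Its minimizer is

$$w_*=\frac\kappa{\kappa+1+\frac54(1-t)^2}\in[\kappa/4,\kappa],\qquad\lambda_*=1+w_*h .$$

Fix $K$ so large that the ideal values of $\lambda$ and $w$ are within $\kappa/200$ of these throughout this range.

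*Approximate steps.* Both $\lambda$ and $1-w$ are entries of (7). So an $\varepsilon$-step of $\mathcal X$ with $\varepsilon\le\kappa/200$ has $|\lambda-\lambda_*|\le\kappa/100$ and $|w-w_*|\le\kappa/100$. Since $|h|\le1$, this gives

$$|\lambda-1|\le2\kappa,\qquad1-2\kappa\le1-w\le\theta.\tag{8}$$

By the upper left block of (7), the induced move of $(y,s)$ has error at most $(1+\sqrt n)\varepsilon/\lambda$. It is thus a $4\sqrt n\,\varepsilon$-step of $X$. Moreover:

- If $|y_1+1|\le1/10$, then $h\le-0.45$, so $\lambda\le\theta$.
- If $|y_1-1|\le1/10$ and $t\le1/5$, then $h\ge0.16$, so $\lambda>1$.
- If $|y_1-1|\le1/10$ and $t\ge2/5$, then $h\le-0.07$, so $\lambda<1$.

Together with (8), these show that $t'$ stays in $(0,1/2]$ whenever $y_1$ is within $1/10$ of $\pm1$.

*The run of IRLS-0.* Apply either part of Lemma II.4 to $\mathcal X$, starting from $t=1/2$, $y=y^0(a)$, $s=\mathbf 1$, $s_0=1$. These starting points are bounded independently of $a$. We show by induction that $(y^k,s^k)$ satisfies the hypothesis of Lemma III.1, that

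$$\tfrac12(1-2\kappa)^k\le t_k\le\tfrac12,\qquad(1-2\kappa)^k\le s_{0,k}\le\theta^k,$$

and that $t_k\le\theta^k$ in working states.

Assume this up to time $k$. Lemma III.1(i) and Lemma II.5(iv) give $\|\mathcal X(z^k)^{-1}\|\le C(1-2\kappa)^{-2k}$. The quantity $\|z^k\|+\|(z^k)^+\|$ is at most $C$, and is at most $C\theta^k$ in working states. Since $\eta^{-1/2}(1-2\kappa)^{-2}\le\theta$, formula (4) gives

$$\varepsilon_k\le C\theta^k/R\ \text{ in working states},\qquad\varepsilon_k\le C/R\ \text{ in halting states}.$$

Here $C$ is independent of $a$, $k$ and $R$. Compute an integer

$$R\ge\max\big(1,\ 200C/\kappa,\ 4C\sqrt n/\varepsilon(a)\big).$$

The estimates for approximate steps then apply, and they extend the induction to time $k+1$.

If the machine never halts, then $\|z^k\|\le C\theta^k\to0$. The iterates converge, and in case (a) their limit is the rank-two solution.

If the machine halts at time $k_0$, then (8) and the second case above give $t_k\ge\min(t_{k_0},4/25)$ for $k\ge k_0$. On a bounded set where $t$ is bounded below, $y$ is a Lipschitz function of $z$. Lemma III.1(iii) therefore bounds $\|z^{k+1}-z^k\|$ away from zero for $k\ge k_0$. The iterates are an injective affine image of the $z^k$, so the same holds for their differences. ∎

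The inputs on which the program does not stop are not recursively enumerable. Hence neither are the rational instances that IRLS-0 solves in the limit. No system of finite, mechanically checkable certificates can be both sound and complete for recovery by IRLS-0 with a geometric schedule.

## IV. Summary and Future Work

The statement that successive differences of IRLS-0 tend to zero holds for nonincreasing smoothing that stays bounded below, but does not extend to geometric smoothing. There the iterates can diverge exponentially, follow arbitrary continuous dynamics to any prescribed accuracy per step, and carry out unbounded computations. For such schedules, every checkable sufficient condition for recovery must miss some instances on which the algorithm succeeds.

Several questions remain. We have not shown that the completion problems of Theorem III.2(b) have unique minimum-rank completions. We do not know whether undecidability persists when $\gamma_0$ is comparable to the squared norm of the solution, as it may be in Theorem II.3. Our constructions say nothing about random measurements. They also rely on the invariance of the ideal step under invertible column operations. The gradient variant sIRLS-0 of [11] and the two-sided methods of [9], [10] lack this invariance, and it would be interesting to know whether their convergence is decidable.
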